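# Which Noise Regularizes Over-parameterized Rank One Matrix Recovery?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed gradient descent (P-GD) recovers a rank one matrix from a noisy observation with the optimal mean square error $O(\sigma^2/d)$, even under the over-parameterization $XX^\top$ with $X\in\mathbb R^{d\times d}$. This is known for fresh isotropic perturbations. We ask which properties of the perturbation are responsible. For every bounded, sign-symmetric perturbation law that is well conditioned and tuned to suppress the observational noise, we determine the limiting error up to constant factors. It is governed by one cross-covariance matrix, the *echo*, through which the signal creates spurious eigenvalues. For almost every perturbation covariance, the squared error is of order $\sigma^{4/3}$ as $\sigma\to0$, so P-GD is worse than unperturbed gradient descent by an unbounded factor. We also find the error when P-GD reuses $m$ Gaussian draws with random signs. When the signal has unit norm and $\sigma\asymp1/d$, the optimal rate is attainable if and only if $m\gtrsim d^{1/3}$.

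## 1 Introduction

Over-parameterized neural networks often generalize without explicit regularization, and the noise of the training algorithm is widely believed to contribute. Low rank matrix recovery is one of the few nonconvex problems in which this belief can be checked by a proof.

One line of research studies small perturbations of the weights. These penalize the trace of the Hessian, which in matrix factorization behaves like a nuclear norm (Orvieto et al., 2023; Gatmiry et al., 2023; Ding et al., 2024; Zhang et al., 2024). A second line separates noisy from noiseless training by following the dynamics under label noise (HaoChen et al., 2021; Stéphanovitch and Stromme, 2026).

Our starting point is Liu, Li, Zhou and Zhao (2022). They observe a rank one matrix $Y^*=\theta u_*u_*^\top$ in entrywise noise of variance $\sigma^2$, and fit $XX^\top$ with a square factor $X$. Their P-GD algorithm evaluates each gradient at $X+W$, where the columns of $W$ are drawn independently from a sphere. For $\theta\gtrsim1$ and $\sigma\lesssim 1/d$, it attains mean square error $O(\sigma^2/d)$, whereas gradient descent (GD) attains $O(\sigma^2)$.

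It is tempting to conclude that the perturbation only has to be large enough and to reach all row and column directions. We ask whether this is so: *for which laws of $W$ does P-GD regularize, and what is its error for the others?*

The answer depends on the correlation between two random vectors. Let $v$ be the leading right singular vector of the learned factor. Let $t_1,t_2,\dots$ be the singular values of the cross-covariance of $Wv$ and $W^\top u_*$, after removing the directions $u_*$ and $v$. If $\mathbb EWW^\top$ and $\mathbb EW^\top W$ are of order $\sqrt d\sigma I$, we prove that

$$\|XX^\top-Y^*\|_{\rm F}^2\asymp d\sigma^2+\sum_j\min\Big\{\frac{\theta^2t_j^4}{d^2\sigma^4},\ \theta^{2/3}t_j^{4/3}\Big\}.$$

The sum vanishes for isotropic noise. For almost every other covariance it does not, and it grows with the signal strength.

The formula also tells us how much fresh randomness P-GD needs. Suppose that the algorithm reuses $m$ Gaussian matrices with random signs. For $\theta=1$ and $\sigma\asymp1/d$, the mean square error at the best noise level has the following order.

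| Draws | none (GD) | $m=1$ | $2\le m\le d^{1/4}$ | $d^{1/4}\le m\le d^{1/3}$ | $m\ge d^{1/3}$ |
|---|---|---|---|---|---|
| Error$/\sigma^2$ | $1$ | $d^{-2/5}$ | $d^{-2/3}m^{-1/3}$ | $m^{-3}$ | $d^{-1}$ |

The lower bounds hold for all local minimizers of the smoothed objective. For $m\ge2$, the upper bounds hold for the limit points of P-GD. For $m=1$, we prove the upper bound only for global minimizers.

To our knowledge, earlier recovery guarantees for weight perturbation treat isotropic noise, where the second term of the formula is absent.

Section 2 sets up the problem. Section 3 gives the error formula and treats generic covariances. Section 4 treats reused perturbations, and Section 5 discusses scope and related work. The appendices contain the remaining proofs.

**Notations:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $s_1(Z)\ge s_2(Z)\ge\cdots$ for singular values. The Ky Fan norms are $\|Z\|_{(k)}=\sum_{j\le k}s_j(Z)$. For a unit vector $u$, let $P_u=I-uu^\top$. The positive part of a symmetric matrix $Z$ is $Z_+$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The relations $\lesssim$ and $\asymp$ hide such constants, and a subscript indicates further dependence.

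## 2 Model and Algorithm

We observe

$$Y=Y^*+\Gamma,\qquad Y^*=\theta u_*u_*^\top,\qquad \theta>0,\quad\|u_*\|=1,$$

and fit $X\in\mathbb R^{d\times d}$ with the loss $\mathcal F(X)=\frac14\|XX^\top-Y\|_{\rm F}^2$. Symmetrizing $Y$ changes $\mathcal F$ by a constant, so we take $\Gamma$ symmetric. Set

$$\Delta=XX^\top-Y^*,\qquad{\rm Err}(X)=\|\Delta\|_{\rm F}^2.$$

The mean square error is ${\rm Err}(X)/d^2$. The minimizers of $\mathcal F$, which GD seeks, satisfy $XX^\top=Y_+$ and hence ${\rm Err}(X)\le\|\Gamma\|_{\rm F}^2$.

In the *Gaussian model*, $\Gamma=\sigma(G_0+G_0^\top)/2$, where $G_0$ has independent standard normal entries. The signal-to-noise ratio is $\rho=\theta/(\sqrt d\sigma)$. The regime of Liu et al. (2022) is $\rho\gtrsim\sqrt d$, and the optimal order of ${\rm Err}$ is $d\sigma^2$.

Throughout, $W$ is a bounded random $d\times d$ matrix with the same law as $-W$. Given independent copies $W_t$, P-GD iterates

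$$X_{t+1}=X_t-\eta_t\nabla\mathcal F(X_t+W_t).$$

This is a stochastic gradient method for $\tilde{\mathcal F}(X)=\mathbb E\mathcal F(X+W)$. Define

$$A=\mathbb EWW^\top,\quad B=\mathbb EW^\top W,\quad\mathcal T(Z)=\mathbb EWZ^\top W,\quad\mathcal K(Z)=AZ+ZB+\mathcal T(Z).$$

The operators $\mathcal T$ and $\mathcal K$ are self-adjoint. Odd moments of $W$ vanish, so $\tilde{\mathcal F}(X)=\mathcal F(X)+\frac12\langle X,\mathcal K(X)\rangle+{\rm const}$. Its stationary points solve

$$(XX^\top-Y)X+\mathcal K(X)=0.\tag{1}$$

We write $\Sigma(Z)=\mathbb E[\langle W,Z\rangle W]$ for the covariance operator. The relevant scales are

$$\lambda=\frac{\lambda_{\min}(A)+\lambda_{\min}(B)}2,\qquad\Lambda=\frac{\|A\|+\|B\|}2,\qquad L=\|\Gamma\|+3\Lambda.$$

## 3 Convergence Analysis

We begin with the quantity that controls the error.

**Definition 1 (Echo).** For unit vectors $u,v$, the echo of the perturbation is

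$$T(u,v)=P_u\,\mathbb E\big[(Wv)(W^\top u)^\top\big]\,P_v=P_u\mathcal T(uv^\top)P_v.$$

For $\mu>0$, the cost of a matrix $Z$ at scale $\mu$ is

$$\Phi_\mu(Z)=\sum_j\min\{s_j(Z)^4/\mu^4,\ s_j(Z)^{4/3}\}.$$

At a rank one factor $xuv^\top$, the part of $\nabla\tilde{\mathcal F}$ normal to the rank one matrices is exactly $xT(u,v)$. A nonzero echo therefore pushes the iterate toward higher rank, with a force proportional to the learned signal.

For example, take $W=\pm\nu I$, $\Gamma=0$ and $X=xu_*v^\top-evu_*^\top$ with $v\perp u_*$. The $vu_*^\top$ component of (1) reads $e^3+2\nu^2e=\nu^2x$. The spurious singular value $e$ is restrained by a linear term and a cubic term, and these give the two branches of $\Phi_\mu$.

**Assumption 1 (Noise Level).** We have $\lambda>0$ and, with $\kappa=\Lambda/\lambda$,

$$2\|\Gamma\|\le\lambda\le\frac{\theta}{100\kappa^2}.$$

This assumption is deterministic. The perturbation of Liu et al. (2022) has $A=B=\nu^2I$ with $\nu^2\asymp\sqrt d\sigma$, so that $\kappa=1$.

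**Theorem 1 (Error Under a General Perturbation).** Suppose that Assumption 1 holds. Let $X\neq0$ be any stationary point of $\tilde{\mathcal F}$, with leading right singular vector $v$. Then

$${\rm Err}(X)\asymp_\kappa\lambda^2+\Phi_\lambda\big(\sqrt\theta\,T(u_*,v)\big).$$

These stationary points are the ones that the algorithm finds.

**Theorem 2 (Convergence of P-GD).** Suppose that Assumption 1 holds. For Lebesgue almost every $X_0$ and every $\delta\in(0,1)$, there is $\epsilon>0$ with the following property. If the positive step sizes satisfy $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le\epsilon$, then with probability at least $1-\delta$ the iterates are bounded and all their limit points are nonzero stationary points of $\tilde{\mathcal F}$.

Theorem 2 is proved in Appendix A. The next corollary describes the best and worst cases of Theorem 1.

**Corollary 1.** Let Assumption 1 hold and let $X\ne0$ be stationary.

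(a) The echo vanishes identically if and only if $\Sigma(Z)=S_1Z+ZS_2$ for some matrices $S_1,S_2$. In that case ${\rm Err}(X)\asymp_\kappa\lambda^2$.

(b) For every law, ${\rm Err}(X)\lesssim_\kappa\lambda^2+\min\{\theta^{2/3}\lambda^{4/3},\ \theta^2\|\Sigma\|^3/\lambda^3\}$.

Part (a) covers independent, identically distributed columns with any covariance, and likewise for rows. For $\lambda\asymp\sqrt d\sigma$, $\rho\asymp\sqrt d$ and bounded $\kappa$, part (b) shows that every law attains mean square error $O(\sigma^2d^{-2/3})$. Theorem 4 with $m=2$ shows that this exponent cannot be improved.

***Proof of Theorem 1.*** We split a stationary point $X\neq0$ along its own leading singular vectors:

$$X=xuv^\top+E,\qquad x=s_1(X),\qquad E=P_uEP_v.$$

Choose signs so that the angle $\alpha$ between $u$ and $u_*$ is at most $\pi/2$. Write $e_j=s_j(E)$. Call $X$ *aligned* if $\theta\ge4L$ and $\cos^2\alpha\ge1/2$.

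We use four lemmas, proved in Appendix B. The first shows that $\mathcal K$ is dissipative along every leading singular subspace, whatever the correlations in $W$.

**Lemma 1 (Ky Fan Dissipativity).** Let $Z=\sum_{j=1}^ds_ja_jb_j^\top$ be an ordered singular value decomposition and $Q_k=\sum_{j\le k}a_jb_j^\top$. Then

$$\langle\mathcal K(Z),Q_k\rangle\ge\frac12\sum_{j\le k}s_j\,(a_j^\top Aa_j+b_j^\top Bb_j)\ge\lambda\|Z\|_{(k)}.$$

Moreover, $\|\mathcal T(Z)\|_{(k)}\le\Lambda\|Z\|_{(k)}$ and $\|\mathcal K(Z)\|_{(k)}\le3\Lambda\|Z\|_{(k)}$.

The case $k=1$ controls the leading component.

**Lemma 2 (Leading Component).** Let $X\ne0$ be stationary.

(a) We have $\sin^2\alpha\le2\sqrt{{\rm Err}(X)}/\theta$ and

$$x^2\le\theta\cos^2\alpha+u^\top\Gamma u-\tfrac12(u^\top Au+v^\top Bv).$$

(b) If $X$ is aligned, then

$$\sin\alpha\le\frac{\sqrt2L}\theta,\quad\|u-u_*\|\le\frac{2L}\theta,\quad|x^2-\theta|\le\frac{3L}2,\quad\|x^2uu^\top-Y^*\|_{\rm F}\le4L.$$

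(c) Under Assumption 1, $X$ is aligned.

The remaining singular values are controlled from both sides by the echo.

**Lemma 3 (Two-sided Majorization).** If $X$ is an aligned stationary point, then for every $k$,

$$x\|T(u,v)\|_{(k)}\le\sum_{j\le k}(e_j^3+2Le_j).$$

Under Assumption 1, we also have

$$x\|T(u,v)\|_{(k)}\ge\sum_{j\le k}(e_j^3+\lambda e_j/4).$$

Convexity turns these inequalities into bounds on $\|EE^\top\|_{\rm F}^2=\sum_je_j^4$.

**Lemma 4 (Cost of the Echo).** Let $L>0$, let $X$ be an aligned stationary point, and put $\Phi^*=\Phi_L(\sqrt\theta\,T(u_*,v))$. Then $\Phi^*\lesssim{\rm Err}(X)+L^2$. Under Assumption 1, also ${\rm Err}(X)\lesssim_\kappa L^2+\Phi^*$.

Now let Assumption 1 hold. By Lemma 2, $X$ is aligned and $\theta-x^2\ge\lambda-\|\Gamma\|\ge\lambda/2$. Weyl's inequality gives

$${\rm Err}(X)\ge(\theta-x^2)^2\ge\lambda^2/4.$$

Since $3\lambda\le L\le3.5\kappa\lambda$, we have $\Phi_L\asymp_\kappa\Phi_\lambda$. Both bounds of the theorem now follow from Lemma 4. ∎

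### 3.1 Generic Covariances

We next fix the dimension and the shape of the perturbation, and let the observational noise vanish. The error then has an exact leading constant.

Fix $d\ge3$, $Y^*$, a symmetric matrix $\Gamma^\circ$ and a perturbation $W^\circ$. A superscript $\circ$ marks quantities computed from $W^\circ$. Assume $\lambda^\circ>0$ and $\lambda^\circ\ge2\|\Gamma^\circ\|$. Following the scaling of Liu et al. (2022), put

$$\Gamma=\sigma\Gamma^\circ,\qquad W=\sqrt\sigma\,W^\circ,\qquad N=B^\circ+\mathbb E[W^{\circ\top}u_*u_*^\top W^\circ].$$

**Theorem 3 (The Rates $\sigma^2$ and $\sigma^{4/3}$).** Take nonzero stationary points $X_\sigma$ along a sequence $\sigma\to0$. Pass to a subsequence on which their leading right singular vectors converge to some $\bar v$.

(a) The vector $\bar v$ is an eigenvector of $N$, and

$$\sigma^{-4/3}\,{\rm Err}(X_\sigma)\longrightarrow\theta^{2/3}\sum_js_j\big(T^\circ(u_*,\bar v)\big)^{4/3}.$$

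(b) If this limit is zero and the eigenvalue of $\bar v$ is simple, then ${\rm Err}(X_\sigma)=\Theta(\sigma^2)$.

(c) For all covariances $\Sigma^\circ$ outside a closed Lebesgue null set, $\min_{\|v\|=1}\|T^\circ(u_*,v)\|>0$. For these covariances, every nonzero stationary point has error $\Theta(\sigma^{4/3})$.

The constants here depend on the fixed data. The minimizers of $\mathcal F$ have error $O(\sigma^2)$. Hence an arbitrarily small, fixed departure from isotropy can make P-GD worse than GD by a factor of order $\sigma^{-2/3}$.

If the columns of $W^\circ$ are uncorrelated, then $N$ is diagonal and the echo vanishes at the coordinate vectors. Part (b) then applies whenever the diagonal entries of $N$ are distinct, even though the columns have different covariances.

## 4 Reusing Perturbations

The noise of multi-epoch SGD is generated by a finite training set. The analogue for P-GD is a finite pool of perturbations.

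Draw standard Gaussian matrices $G_1,\dots,G_m$ once, independently of each other and of $\Gamma$. Conditionally on them, let $W$ be uniform on

$$\{\pm\nu G_i/\sqrt d:\ 1\le i\le m\}.$$

Each draw has the covariance used by Liu et al. (2022), and the random sign keeps the pool centered. Define

$$p=\min\{m,d\},\qquad z=\frac{\rho}{mp},\qquad R=1+p\min\{z^2,z^{2/3}\}.$$

**Theorem 4 (Number of Draws).** Consider the Gaussian model with $m\ge2$, and with $d$ and $\rho$ larger than an absolute constant. With probability at least $1-Ce^{-cd}$ over $\Gamma$ and the pool:

(a) For $\nu^2=150\sqrt d\sigma$, Assumption 1 holds and every nonzero stationary point satisfies ${\rm Err}(X)\asymp d\sigma^2R$.

(b) For every $\nu\ge0$, every local minimizer of $\tilde{\mathcal F}$ satisfies ${\rm Err}(X)\gtrsim d\sigma^2\min\{d,R\}$.

The bound in (b) is attained either by the choice in (a) or by $\nu=0$. Solving $R\lesssim1$ shows that the optimal rate is attainable exactly when

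$$m\gtrsim\max\{\rho^{2/3},\ \rho/\sqrt d\}.$$

Thus a stronger signal requires more draws. For $\rho\asymp\sqrt d$, the requirement is $m\gtrsim d^{1/3}$.

The algorithm chooses $v$ after seeing the pool, so the proof needs an estimate of the echo that is uniform in $v$.

**Lemma 5 (Echo of a Pool).** Let $m\ge2$ and let $d$ be large. With probability at least $1-Ce^{-cd}$, the spectra of $A$ and $B$ lie in $[\nu^2/25,4\nu^2]$, and for all unit $v$ and all $\theta,\nu>0$,

$$\Phi_{\nu^2}\big(\sqrt\theta\,T(u_*,v)\big)\asymp p\min\Big\{\Big(\frac\theta{mp}\Big)^2,\Big(\frac{\theta\nu^4}{mp}\Big)^{2/3}\Big\}.$$

Small noise levels are ruled out by a second order condition.

**Lemma 6 (Overfitting).** Let $\mathcal U,\mathcal V$ be subspaces of dimension $k\ge2$. Suppose that $a^\top Aa\le\mu$ and $b^\top Bb\le\mu$ for all unit $a\in\mathcal U$ and $b\in\mathcal V$. Let $\Gamma_{\mathcal U}$ be the compression of $\Gamma$ to $\mathcal U$. Every local minimizer of $\tilde{\mathcal F}$ satisfies

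$$\|(\Gamma_{\mathcal U})_+\|_{\rm F}\le4\sqrt{{\rm Err}(X)}+3\mu\sqrt k.$$

A single draw behaves differently, because a square Gaussian matrix is nearly singular. The signal can then avoid the echo, but part of $\Gamma$ also avoids the regularization.

**Theorem 5 (One Draw).** Consider the Gaussian model with $m=1$, large $d$, and $d^{3/10}\le\rho\le d^{7/10}$. With probability at least $1-C\exp(-cd^{4/5})$:

(a) For every $\nu\ge0$, every local minimizer of $\tilde{\mathcal F}$ satisfies ${\rm Err}(X)\gtrsim d^{8/5}\sigma^2$.

(b) For a suitable $\nu^2\asymp d^{4/5}\sigma$, every global minimizer satisfies ${\rm Err}(X)\lesssim d^{8/5}\sigma^2$.

## 5 Discussions

**Regularization Effect:** Isotropic noise induces a penalty that depends on $X$ only through $XX^\top$. The gradient of a smooth penalty of this kind has the form $SX$, which is annihilated by $P_v$ when $X=xuv^\top$. Such a penalty has no echo. Correlations between columns can break this invariance, and the same noise then suppresses $\Gamma$ while creating new error from $Y^*$.

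**Scope:** Theorem 2 uses decreasing step sizes and gives no iteration count. We do not prove that P-GD reaches the global minimizers in Theorem 5(b). Higher rank signals and perturbations without sign symmetry are not treated.

**Related Literature:** The closest work is Liu et al. (2022), whose subspace dissipativity suggested Lemma 1. Orvieto et al. (2023) and Zhang et al. (2024) relate isotropic weight noise to the nuclear norm, and the latter use pairs $\pm W$ to reduce variance. McRae and Zhang (2026) obtain sharp guarantees for the explicitly regularized factored problem. The weighted nuclear norms of Ding et al. (2024) and Stéphanovitch and Stromme (2026) come from penalties that are invariant under rotations of the hidden layer, so the echo does not arise there.

HaoChen et al. (2021) show that the shape of unbiased gradient noise matters, through its dependence on the iterate. Our perturbations are independent of the iterate. The quartic growth of the loss in redundant directions, which produces our cube roots, is known to slow down GD (see Xiong et al., 2023). Freezing Monte Carlo draws is studied for variational inference by Giordano et al. (2024).

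## A Proof of Theorem 2

We combine the standard ODE method (Benaïm, 1999) with the stable manifold argument (Lee et al., 2019).

**Boundedness.** Since $W$ is bounded and $\|XX^\top\|_{\rm F}^2\ge\|X\|_{\rm F}^4/d$, there is $r\ge\|X_0\|_{\rm F}$ such that $\langle X,\nabla\mathcal F(X+W)\rangle\ge1$ whenever $\|X\|_{\rm F}\ge r$. On the ball of radius $2r$, let $g$ bound $\|\nabla\mathcal F(X+W)\|_{\rm F}$ and let $\beta$ be a Lipschitz constant of $\nabla\tilde{\mathcal F}$.

Take $\sqrt\epsilon\le\min\{r/g,2/g^2\}$. Then each step has length at most $r$, and it does not increase the norm when $r\le\|X_t\|_{\rm F}\le2r$. So the iterates stay in the ball. The gradient flow $\varphi_s(X_0)$ of $\tilde{\mathcal F}$ also stays there.

**Stationarity.** Let $\xi_t=\nabla\mathcal F(X_t+W_t)-\nabla\tilde{\mathcal F}(X_t)$ and $g_t=\|\nabla\tilde{\mathcal F}(X_t)\|_{\rm F}$. Then

$$\tilde{\mathcal F}(X_{t+1})\le\tilde{\mathcal F}(X_t)-\eta_tg_t^2-\eta_t\langle\nabla\tilde{\mathcal F}(X_t),\xi_t\rangle+\beta g^2\eta_t^2/2.\tag{2}$$

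The martingales $\sum\eta_t\xi_t$ and $\sum\eta_t\langle\nabla\tilde{\mathcal F}(X_t),\xi_t\rangle$ have second moments $O(\epsilon)$, so they converge almost surely. Thus $\sum\eta_tg_t^2<\infty$ and $\liminf g_t=0$.

Since $|g_{t+1}-g_t|\le\beta g\eta_t$, each descent of $g_t$ from above $2a$ to below $a$ contributes at least $a^3/(\beta g)$ to this sum. Therefore $g_t\to0$.

**Avoiding zero.** Taking the inner product of (1) with $X$ shows that every stationary point satisfies

$$\tilde{\mathcal F}(X)=\tilde{\mathcal F}(0)-\tfrac14\|XX^\top\|_{\rm F}^2.$$

The limit points of the flow are stationary. Hence either $\varphi_s(X_0)\to0$, or $\tilde{\mathcal F}(\varphi_S(X_0))<\tilde{\mathcal F}(0)$ for some $S$.

For unit $b$, the Hessian at zero in the direction $u_*b^\top$ is at most $-\theta+L<0$. By the center-stable manifold theorem, orbits that remain near zero lie in a submanifold of positive codimension. Its preimages under the local diffeomorphisms $\varphi_n$, $n\in\mathbb N$, form a null set. So the second alternative holds for almost every $X_0$.

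By Doob's inequality, with probability at least $1-\delta$ both martingales are uniformly $O(\sqrt{\epsilon/\delta})$. Let $t_0$ be the first time at which $\tau=\sum_{t<t_0}\eta_t\ge S$. Gronwall's inequality gives

$$\|X_{t_0}-\varphi_\tau(X_0)\|_{\rm F}\le e^{\beta(S+\sqrt\epsilon)}\big(O(\sqrt{\epsilon/\delta})+\beta g\epsilon\big).$$

Summing (2) from $t_0$ shows, for small $\epsilon$, that $\sup_{t\ge t_0}\tilde{\mathcal F}(X_t)<\tilde{\mathcal F}(0)$. Thus zero is not a limit point. ∎

## B Proof of Technical Results in Section 3

We use two facts from Bhatia (1997). First,

$$\|Z\|_{(k)}=\min\{\|Z_1\|_*+k\|Z_2\|:Z=Z_1+Z_2\}.$$

Second, let $y,y'$ be nonincreasing nonnegative sequences with $\sum_{j\le k}y_j\le\sum_{j\le k}y_j'$ for all $k$. Then $\sum\phi(y_j)\le\sum\phi(y'_j)$ for every increasing convex $\phi$.

### B.1 Proof of Lemma 1

Put $w_{ij}=a_i^\top Wb_j$ and $f_i=\mathbf 1\{i\le k\}$. Then

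$$\langle AZ+ZB,Q_k\rangle=\sum_{j\le k}s_j(a_j^\top Aa_j+b_j^\top Bb_j)=\mathbb E\sum_{i,j}w_{ij}^2(f_is_i+f_js_j).$$

Using $2w_{ij}w_{ji}\ge-w_{ij}^2-w_{ji}^2$ and then $(f_i-f_j)(s_i-s_j)\ge0$, we obtain

$$\begin{aligned}\langle\mathcal T(Z),Q_k\rangle=\mathbb E\sum_{i,j}f_is_jw_{ij}w_{ji}&\ge-\frac12\mathbb E\sum_{i,j}w_{ij}^2(f_is_j+f_js_i)\\&\ge-\frac12\mathbb E\sum_{i,j}w_{ij}^2(f_is_i+f_js_j).\end{aligned}$$

Adding the two displays proves the first claim.

For unit $a,b$, we have $|a^\top\mathcal T(Z)b|\le\|Z\|\,\mathbb E\|W^\top a\|\|Wb\|\le\Lambda\|Z\|$. By self-adjointness, $\|\mathcal T(Z)\|_*\le\Lambda\|Z\|_*$. The first fact above extends this to all Ky Fan norms. Finally, $\|AZ+ZB\|_{(k)}\le2\Lambda\|Z\|_{(k)}$. ∎

### B.2 Proof of Lemma 2

Multiplying (1) on the right by $v/x$ gives

$$x^2u-Y^*u=\Gamma u-\mathcal K(X)v/x.\tag{3}$$

By Lemma 1, the right side has norm at most $L$. Its components along $u$ and orthogonal to $u$ give

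$$|x^2-\theta\cos^2\alpha|\le L,\qquad\theta\cos\alpha\sin\alpha\le L.\tag{4}$$

(a) The first bound follows from $\theta-\|\Delta\|\le x^2=\theta\cos^2\alpha+u^\top\Delta u$. For the second, take the inner product of (3) with $u$ and apply Lemma 1 with $k=1$.

(b) By (4), $\sin\alpha\le\sqrt2L/\theta$. Hence $\theta\sin^2\alpha\le2L^2/\theta\le L/2$ and $|x^2-\theta|\le3L/2$. The other bounds follow from

$$\|u-u_*\|\le\sqrt2\sin\alpha=\|uu^\top-u_*u_*^\top\|_{\rm F}.$$

(c) We have $L\le3.5\kappa\lambda\le\theta/4$. Part (a) gives $\theta\cos^2\alpha\ge\lambda/2$. By (4),

$$\theta\sin^2\alpha\le2L^2/\lambda\le24.5\kappa^2\lambda\le\theta/4.\qquad∎$$

### B.3 Proof of Lemma 3

Multiply (1) by $P_u$ on the left and by $P_v$ on the right. The terms $Auv^\top$ and $uv^\top B$ disappear, leaving

$$EE^\top E-(P_uYP_u)E+P_u\mathcal K(E)P_v=-xT(u,v).\tag{5}$$

Here $\|P_uYP_u\|\le\theta\sin^2\alpha+\|\Gamma\|\le2L^2/\theta+\|\Gamma\|$. The triangle inequality and Lemma 1 give the first claim.

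Under Assumption 1, $\|P_uYP_u\|\le\lambda/4+\lambda/2$. For $k\le{\rm rank}(E)$, form $Q_k$ from $E$ as in Lemma 1. Then $P_uQ_kP_v=Q_k$. The inner product of (5) with $Q_k$ gives

$$\sum_{j\le k}e_j^3+\Big(\lambda-\frac{3\lambda}4\Big)\sum_{j\le k}e_j\le-x\langle T(u,v),Q_k\rangle\le x\|T(u,v)\|_{(k)}.$$

For larger $k$, the left side is unchanged and the Ky Fan norm does not decrease. ∎

### B.4 Proof of Lemma 4

Define $\phi_\mu$ on $[0,\infty)$ by $\phi_\mu(e^3+\mu e)=e^4$. Its derivative is $4e^3/(3e^2+\mu)$, which increases with $e$, so $\phi_\mu$ is increasing and convex. Put $h_\mu(y)=\min\{y^4/\mu^4,y^{4/3}\}$. Since $e^3+\mu e$ lies between $\max\{e^3,\mu e\}$ and twice that number, $h_\mu/16\le\phi_\mu\le h_\mu$.

Lemma 3 and the majorization fact give

$$\tfrac1{16}\Phi_{2L}(xT(u,v))\le\|EE^\top\|_{\rm F}^2\le\Phi_{\lambda/4}(xT(u,v)),\tag{6}$$

where only the upper bound needs Assumption 1. Since $XX^\top=x^2uu^\top+EE^\top$, Lemma 2(b) gives $x^2\asymp\theta$ and

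$$\Big|\sqrt{{\rm Err}(X)}-\|EE^\top\|_{\rm F}\Big|\le4L.\tag{7}$$

Multiplying $Z$ or $\mu$ by $b\ge1$ changes $\Phi_\mu(Z)$ by a factor of at most $b^4$. So (6) and (7) prove the lemma with $T(u,v)$ in place of $T(u_*,v)$.

Let $D=T(u,v)-T(u_*,v)$. Lemmas 1 and 2 give

$$\|D\|_*\le\Lambda(\sin\alpha+\|u-u_*\|)\le4\Lambda L/\theta.$$

Hence $\Phi_L(\sqrt\theta D)\le256\Lambda^4/\theta^2\le L^2$. Weyl's inequality $s_{2j-1}(Z_1+Z_2)\le s_j(Z_1)+s_j(Z_2)$ implies

$$\Phi_L(Z_1+Z_2)\le32\big(\Phi_L(Z_1)+\Phi_L(Z_2)\big).$$

We may therefore exchange the two echoes at the cost of a constant factor and an additive $O(L^2)$. ∎

### B.5 Proof of Corollary 1

For $a\perp u$ and $b\perp v$,

$$a^\top T(u,v)b=\langle av^\top,\Sigma(ub^\top)\rangle.\tag{8}$$

View $\Sigma$ as an operator on $\mathbb R^d\otimes\mathbb R^d$. The right side of (8) is then its inner product with $au^\top\otimes vb^\top$. The matrices $au^\top$ with $a\perp u$ span the traceless matrices. Thus $T\equiv0$ exactly when $\Sigma$ is orthogonal to all tensor products of two traceless matrices. This is the form stated in (a).

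For (b), Lemma 1 gives $\|T\|_*\le\Lambda$, and (8) gives $\|T\|\le\|\Sigma\|$. Hence $\sum s_j(T)^{4/3}\le\Lambda^{4/3}$ and $\sum s_j(T)^4\le\|\Sigma\|^3\Lambda$. Both error bounds follow from Theorem 1. ∎

### B.6 Proof of Theorem 3

Assumption 1 holds for small $\sigma$. Lemma 2 gives $x\to\sqrt\theta$ and $\|u-u_*\|=O(\sigma)$.

(a) Since $T=\sigma T^\circ$, Lemma 3 gives $e_1=O(\sigma^{1/3})$. The linear terms in that lemma are therefore $o(\sigma)$. Subtracting its bounds for consecutive $k$ yields

$$e_j^3/\sigma\to\sqrt\theta\,s_j(T^\circ(u_*,\bar v)).$$

Together with (7), this proves the limit.

Multiplying (1) by $u^\top$ and $P_v$ gives $u^\top\mathcal K(X)P_v=u^\top YE$. By (3), $\|P_uYu\|\le3\Lambda$, so the right side has norm at most $3\Lambda e_1$. Also $\|\mathcal K(E)\|\le3\Lambda e_1$ and

$$u^\top\mathcal K(uv^\top)P_v=v^\top\big(B+\mathbb EW^\top uu^\top W\big)P_v.$$

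This row vector thus has norm at most $6\Lambda e_1/x$. Dividing by $\sigma$ gives

$$\|P_vNv\|=O(e_1+\sigma).\tag{9}$$

Hence $\bar v$ is an eigenvector of $N$.

(b) If its eigenvalue is simple, (9) implies $\|v-\bar v\|=O(e_1+\sigma)$. If also $T^\circ(u_*,\bar v)=0$, Lemma 3 gives $e_1^3=O(\sigma(e_1+\sigma))$. Hence $e_1=O(\sqrt\sigma)$, and (7) gives ${\rm Err}=O(\sigma^2)$. Theorem 1 supplies the lower bound.

(c) Let $n$ be the dimension of the space of self-adjoint operators on $\mathbb R^{d\times d}$. By (8), $T^\circ(u_*,v)$ is the block of $\Sigma^\circ$ between the orthogonal subspaces $\{av^\top:a\perp u_*\}$ and $\{u_*b^\top:b\perp v\}$. For each $v$, its vanishing imposes $(d-1)^2$ independent linear conditions.

The pairs $(v,\Sigma^\circ)$ with zero echo therefore form a smooth vector bundle over the sphere, of total dimension $n-(d-1)^2+(d-1)<n$. Its projection to the second coordinate is null. The projection is closed because the sphere is compact. The last claim follows from (a). ∎

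## C Proof of Technical Results in Section 4

We use Gaussian concentration and the following results for a standard Gaussian matrix $G$.

- If $G$ is $n\times k$ with $n\ge k$, its singular values lie in $[\sqrt n-\sqrt k-t,\sqrt n+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- If $G$ is $d\times d$ and $j\le d/2$, its $j$-th smallest singular value lies in $[cj/\sqrt d,Cj/\sqrt d]$ with probability at least $1-Ce^{-cj^2}$ (Szarek, 1991).
- For a fixed symmetric matrix $S$, $\mathbb E\|SGS\|\le2\|S\|\|S\|_{\rm F}$ (Gordon, 1985).

In particular, $\|\Gamma\|\le3\sqrt d\sigma$ with probability at least $1-2e^{-d/2}$.

If $\mathcal U$ has dimension $k$ and is independent of $\Gamma$, then $\|(\Gamma_{\mathcal U})_+\|_{\rm F}$ is $\sigma$-Lipschitz in $G_0$. By sign symmetry, its second moment is $\sigma^2k(k+1)/4$. Hence, with probability at least $1-Ce^{-ck^2}$,

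$$\|(\Gamma_{\mathcal U})_+\|_{\rm F}\ge k\sigma/4.\tag{10}$$

### C.1 Proof of Lemma 5

Each event below has probability at least $1-Ce^{-cd}$. The bounds on $A$ and $B$ follow by stacking the draws, or their transposes, into an $md\times d$ matrix and taking $t=\sqrt d/10$.

Put $q=\max\{m,d\}$, so that $pq=md$. Let $H$ have columns $G_i^\top u_*$. Let $M(v)$ have columns $P_{u_*}G_iv$, viewed in $\mathbb R^{d-1}$. Then $H$ is independent of the linear map $M(\cdot)$, and

$$T(u_*,v)=\frac{\nu^2}{md}J(v),\qquad J(v)=M(v)H^\top P_v.$$

We claim that, uniformly over unit $v$,

$$\|J(v)\|\le C\sqrt{dq},\qquad\|J(v)\|_{\rm F}^2\ge c\,pdq.\tag{11}$$

Since $J(v)$ has rank at most $p$, (11) implies that at least $cp$ of its singular values are of order $\sqrt{dq}$. The corresponding singular values of $T(u_*,v)$ are of order $\nu^2/\sqrt{mp}$, which proves the lemma.

Let $k=\min\{m,\lfloor d/2\rfloor\}$. We have $\|H\|\le3\sqrt q$. Considering a $q\times k$ submatrix of $H$ or $H^\top$ gives $s_k(H)\ge\sqrt q/5$. By interlacing, $s_{k-1}(H^\top P_v)\ge\sqrt q/5$ for every $v$. Condition on such an $H$.

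**Upper bound.** Let $V\in\mathbb R^{m\times p}$ have orthonormal columns spanning the row space of $H$. For unit vectors, the trilinear form $a^\top M(v)Vw$ is standard normal. Each argument has dimension at most $d$. A union bound over three $1/6$-nets gives $\sup_v\|M(v)V\|\le C\sqrt d$.

Thus $\|M(v)H^\top\|\le C\sqrt{dq}\,\|v\|$ for all $v$. This proves the first part of (11). It also shows that $J$ is $C\sqrt{pdq}$-Lipschitz on the sphere in Frobenius norm.

**Lower bound for $m\ge3$.** Put $n=(d-1)(k-1)$, so that $n\ge\max\{2d-2,dp/4\}$. For fixed $v$, the variable $\|J(v)\|_{\rm F}^2$ stochastically dominates $(q/25)\chi_n^2$. For $\epsilon<1/2$, the Chernoff bound gives

$$\mathbb P\big(\|J(v)\|_{\rm F}\le\epsilon\sqrt{qn}/5\big)\le(2\epsilon)^n.$$

Take a $c\epsilon$-net of the sphere, of size at most $(C/\epsilon)^d$. For a small absolute $\epsilon$, the failure probability on the net is at most $(C/\epsilon)^d(2\epsilon)^{2d-2}\le e^{-d}$. The Lipschitz bound then gives $\|J(v)\|_{\rm F}\ge\epsilon\sqrt{qn}/10$ on the whole sphere.

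**Lower bound for $m=2$.** Let $h_1,h_2$ be an orthonormal basis of the range of $H$. The four vectors $P_{u_*}G_ih_j$ form a standard Gaussian $(d-1)\times4$ matrix, whose least singular value is at least $\sqrt d/2$. Hence $s_2(M(v))\ge\sqrt d/2$ for unit $v$ in this range.

Since $\|M(v)\|\le C\sqrt d\|v\|$, there is an absolute $\delta_0>0$ such that $s_2(M(v))\ge\sqrt d/4$ for unit $v$ within distance $\delta_0$ of the range. For these $v$,

$$\|J(v)\|_{\rm F}\ge s_2(M(v))\,\|H^\top P_v\|\ge d/20.$$

For all other $v$, we have $s_2(P_vH)\ge\delta_0\sqrt d/5$. Moreover, $\|M(v)\|_{\rm F}\ge\sqrt d/5$, by the least singular value of the stacked $(2d-2)\times d$ Gaussian matrix. Thus $\|J(v)\|_{\rm F}\ge\delta_0d/25$. ∎

### C.2 Proof of Lemma 6

The Eckart–Young theorem gives $\sum_{j\ge2}s_j(X)^4\le{\rm Err}(X)$. So there is a unit $b\in\mathcal V$ with

$$\|Xb\|^2\le s_k(X)^2\le\sqrt{{\rm Err}(X)/(k-1)}.$$

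For unit $a\in\mathcal U$ and $Z=ab^\top$, nonnegativity of the Hessian gives

$$\begin{aligned}0&\le\langle\Delta-\Gamma,ZZ^\top\rangle+\tfrac12\|XZ^\top+ZX^\top\|_{\rm F}^2+\langle Z,\mathcal K(Z)\rangle\\&\le a^\top(\Delta-\Gamma)a+2\|Xb\|^2+3\mu.\end{aligned}$$

This bounds every eigenvalue of $(\Gamma-\Delta)_{\mathcal U}$ from above. Its positive part therefore has Frobenius norm at most $3\sqrt{{\rm Err}(X)}+3\mu\sqrt k$. The map $Z\mapsto Z_+$ is $1$-Lipschitz in that norm, which finishes the proof. ∎

### C.3 Proof of Theorem 4

Work on the intersection of the event of Lemma 5, the event (10) with $\mathcal U=\mathbb R^d$, and the events $\|\Gamma\|\le3\sqrt d\sigma$ and $|u_*^\top\Gamma u_*|\le10^{-4}\sqrt d\sigma$.

In (a), we have $\lambda\ge6\sqrt d\sigma$ and $\kappa\le100$, so Assumption 1 holds for large $\rho$. Theorem 1 and Lemma 5 give the claim.

For (b), note that $R\le1+pz\le2\rho^2$. The claim is therefore immediate whenever ${\rm Err}(X)\gtrsim\theta^2$, and in particular for $X=0$. Let $c_0$ be a small absolute constant, chosen below, and distinguish three cases.

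**Case $\nu^2\le\sqrt d\sigma/100$.** Lemma 6 with $k=d$ and $\mu=4\nu^2$ gives $\sqrt{{\rm Err}(X)}\ge d\sigma/32$.

**Case $\sqrt d\sigma/100\le\nu^2\le c_0\theta$.** Here $L\asymp\lambda\asymp\nu^2$. Choose $c_0$ so that $\theta\ge4L$ and $4L^2/\theta\le\nu^2/100$. We may assume ${\rm Err}(X)\le\theta^2/16$, so $X$ is aligned by Lemma 2(a). Lemma 2(b) gives

$$|u^\top\Gamma u|\le|u_*^\top\Gamma u_*|+4L^2/\theta\le\nu^2/50\le\lambda/2.$$

Lemma 2(a) now yields $\theta-x^2\ge\lambda/2$, so ${\rm Err}(X)\gtrsim L^2$. By Lemmas 4 and 5,

$${\rm Err}(X)\gtrsim\nu^4+p\min\Big\{\Big(\frac\theta{mp}\Big)^2,\Big(\frac{\theta\nu^4}{mp}\Big)^{2/3}\Big\}\gtrsim d\sigma^2R.$$

**Case $\nu^2\ge c_0\theta$.** For large $\rho$, Lemma 2(a) gives $\theta-x^2\ge c_0\theta/25-3\theta/\rho\gtrsim\theta$. Hence ${\rm Err}(X)\gtrsim\theta^2$. ∎

### C.4 Proof of Theorem 5

Write $W_1=\nu G_1/\sqrt d$ and $k=\lceil d^{4/5}\rceil$, so that $k^{5/2}\asymp d^2$. Let $\mu_1\le\dots\le\mu_d$ be the common eigenvalues of $A$ and $B$. Szarek's estimate, a union bound, and monotonicity for $j>d/2$ give

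$$\mu_k\le C\nu^2/\sqrt k,\qquad\mu_j\ge c\nu^2j^2/k^{5/2}\quad(j\ge k).\tag{12}$$

With the required probability, we also have $\|W_1\|\le3\nu$, $\|W_1^\top u_*\|\ge0.9\nu$ and $\|\Gamma\|\le3\sqrt d\sigma$.

(a) Apply Lemma 6 and (10) to the bottom $k$ eigenspaces of $G_1G_1^\top$ and $G_1^\top G_1$. This gives

$$k\sigma/4\le4\sqrt{{\rm Err}(X)}+C\nu^2,$$

which proves the claim when $\nu^2\le c_1k\sigma$ for a small absolute $c_1$.

Let $\nu^2>c_1k\sigma$. Since $\theta\gtrsim k\sigma$, we may assume $\sqrt{{\rm Err}(X)}\le\theta/400$. Lemma 2(a) gives $\|u-u_*\|\le1/10$, hence $u^\top Au\ge\nu^2/4$. The same lemma gives $\theta-x^2\ge\nu^2/8-3\sqrt d\sigma\gtrsim k\sigma$, as required.

(b) Work in an eigenbasis of $A$, which is independent of $\Gamma$. Let $D$ be diagonal with $D_{jj}=\max\{1,j^2/k^2\}$. Then $\|D^{-1/2}\|=1$ and $\|D^{-1/2}\|_{\rm F}^2\le2k$. Gordon's bound and concentration give $\Gamma\preceq4\sigma\sqrt kD$ with probability at least $1-e^{-k/2}$.

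Take $\nu^2=C_1k\sigma$, with $C_1$ so large that (12) gives $\mu_j\ge4\sigma\sqrt kD_{jj}$ for $j\ge k$. Then $\Gamma-A$ has at most $k$ positive eigenvalues, each at most $4\sigma\sqrt k$. Hence

$$\|(\Gamma-A)_+\|_{\rm F}\le4k\sigma,\qquad\|\Gamma-A\|\le Ck\sigma.$$

Averaging over the two signs gives

$$4\tilde{\mathcal F}(X)=\|\Delta+A-\Gamma\|_{\rm F}^2+\|XW_1^\top+W_1X^\top\|_{\rm F}^2.$$

Compare a global minimizer with $\sqrt\theta u_*b^\top$, where $b$ is a unit vector with $\|W_1b\|^2\le\mu_k$. We obtain

$${\rm Err}(X)\le2\langle\Gamma-A,\Delta\rangle+4\theta\mu_k.$$

The matrix $\Delta$ is the orthogonal sum of $P_{u_*}XX^\top P_{u_*}\succeq0$ and a matrix of rank at most two. Therefore

$$\langle\Gamma-A,\Delta\rangle\le\big(\|(\Gamma-A)_+\|_{\rm F}+\sqrt2\|\Gamma-A\|\big)\|\Delta\|_{\rm F}\le Ck\sigma\sqrt{{\rm Err}(X)}.$$

Finally, $\rho\le d^{7/10}$ and (12) give $\theta\mu_k\le Ck^2\sigma^2$. Solving the quadratic inequality gives ${\rm Err}(X)\le Ck^2\sigma^2\asymp d^{8/5}\sigma^2$. ∎
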